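# A Gauss–Poisson structure theorem for functional spatial prediction with independent errors

Claude

*Autonomous unpublished manuscript*

**Titre :** Un théorème de structure Gauss–Poisson pour la prévision spatiale fonctionnelle à erreurs indépendantes

**Abstract:** A random field on $\mathbb R^N$ can be predicted by regression on its observed part, viewed as a functional covariate. We determine when this regression has an additive error independent of the covariate. The field is assumed stationary, square integrable and tail trivial, and the model is required for all weighted averages of the field. We prove that it holds outside arbitrarily large spherical holes if and only if the field is the independent sum of a Gaussian field and a Poisson superposition of compactly supported objects, where every object sticking out of a hole can be recovered from the data. The best predictor kriges the first part and completes the visible objects. The objects are absent exactly when one separable semi-metric makes the regression functions of all concentric holes continuous. For bounded annular vicinities of all outer radii, independent errors and regression functions that are Lipschitz for one of the usual semi-metrics force the field to be Gaussian.

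**Résumé :** Nous considérons un champ stationnaire sur $\mathbb R^N$, de carré intégrable et de tribu asymptotique triviale. Toutes ses moyennes pondérées suivent un modèle de régression à erreur indépendante, sachant l'extérieur de boules arbitrairement grandes, si et seulement s'il est la somme indépendante d'un champ gaussien et d'objets poissonniens à support compact, identifiables dès qu'ils dépassent de la boule. Le champ est alors gaussien exactement lorsqu'une même semi-métrique séparable rend continues les régressions de toutes les boules concentriques.

**Keywords:** spatial prediction, functional data, kriging, infinite divisibility, semi-metric

**Mots-clés :** prévision spatiale, données fonctionnelles, krigeage, infinie divisibilité, semi-métrique

**AMS 2000 subject classifications:** 62M30, 62G08, 60G60, 60G25, 60E07

## 1. Introduction

Filling a gap in a map is a basic task in the earth and environmental sciences. The standard tool is kriging, the best linear predictor (Chilès and Delfiner (1999)). It is optimal for Gaussian fields, and nonparametric methods aim to do better for other fields. Kernel predictors were studied on lattices by Biau and Cadre (2004) and for a continuous index by Dabo-Niang and Yao (2007). Functional covariates (Ferraty and Vieu (2006)) were brought into spatial regression by, among others, Dabo-Niang et al. (2011).

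Ternynck (2014) considers the model $Y=r(X)+\varepsilon$, where $X$ is functional, $r$ is Lipschitz for a semi-metric and $\varepsilon$ is independent of $X$. She proposes to predict a stationary field by taking for $X$ its restriction to a continuous vicinity of the target site. In that application, the response at one site is part of the covariate at another, so $r$ and the error law cannot be chosen freely. This raises two questions. Which fields obey the model? And when can its regression function differ from kriging? Lu et al. (2007) already observed that the additive noise models of time series analysis had no available spatial counterpart.

The closest results that we know assume a linear regression. This is so for the harnesses of Hammersley (1967), the characterization of Gaussian sequences by Bryc and Plucińska (1985) and the fields of Bryc (2001). It is also so in Berestycki et al. (2020) and Aru and Powell (2022), who characterize the Gaussian free field through its decomposition into a harmonic part and an independent remainder. Nonlinear regressions with independent errors in both directions were studied by Zhang and Hyvärinen (2009), for two real variables with smooth densities. Bevilacqua and Araya (2026) compare kriging with the conditional mean for transformed Gaussian fields under fixed-domain asymptotics.

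Here the covariate is infinite dimensional, and our main theorem assumes nothing on the form of the regression or of the error law. Reading a process with independent increments from nested regions is an idea used in the two papers on the free field. A Gauss–Poisson decomposition in the presence of a continuous independence structure also appears in Feldman (1971). We add a comparison between the decompositions obtained by sweeping space in different directions. It shows that their jumps are the same compactly supported objects, and that the data reveal them.

Let $\eta=(\eta_s,\ s\in\mathbb R^N)$, $N\ge1$, take values in a real separable Hilbert space $\mathbb H$. The observation at a site may thus be a number or a curve. We regard $\eta$ as a random element of the Hilbert space
$$\mathcal E=L^2(\mathbb R^N,e^{-|s|}ds;\mathbb H),$$
with norm $\|\cdot\|$, and we work on this canonical space. The translations $\tau_ux=x(\cdot-u)$ are bounded operators on $\mathcal E$. For a Borel set $V$, put $\eta_V=\eta\mathbf 1_V$ and let $\mathcal F_V$ be the completed $\sigma$-field that it generates.

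A *response* is a weighted average
$$Y=\ell_\phi(\eta)=\int\langle\phi(s),\eta_s\rangle_{\mathbb H}\,ds,$$
where $\phi$ is any square integrable function with bounded support. We say that *the model holds on $V$* if every response satisfies
$$Y=r_V(\eta_V)+\varepsilon,\qquad \varepsilon\text{ centered and independent of }\eta_V,\tag{1}$$
for a measurable function $r_V$, which depends on the response. Two families of observed regions are used:
$$U_t=\{s:|s|>t\},\qquad V_t=\{s:\rho<|s|<t\},$$
where $\rho\ge0$ is fixed. The first is the exterior of a hole and the second is a bounded vicinity.

An *object* is a nonzero $f\in\mathcal E$ with compact essential support. A *Gauss–Poisson decomposition* of $\eta$ is a representation
$$\eta=G+\int f\,(\Pi-\nu)(df).\tag{2}$$
Here $G$ is a centered stationary Gaussian field. The process $\Pi$ is a Poisson process of objects, independent of $G$, whose intensity $\nu$ is translation invariant and satisfies $\int\|f\|^2\nu(df)<\infty$. An object is *visible* from $V$ if $f\mathbf 1_V\ne0$. The decomposition is *legible* from $V$ if the restriction of $\Pi$ to the visible objects is $\mathcal F_V$-measurable. In words, the data determine each visible object entirely, including its hidden part.

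**Remark 1.**

- For a square integrable field, (1) holds for all responses if and only if the residual field $\eta-\mathbb E[\eta|\mathcal F_V]$ is independent of $\mathcal F_V$. Both statements say that its conditional characteristic functional is non-random.
- Ternynck (2014) states the model for one vicinity and one target site. We ask more: it should hold for all responses and survive the enlargement of the region. Her consistency theorem for lattice data is not affected by our results.

Section 2 contains the assumptions, the theorems and an application to prediction. Section 3 constructs non-Gaussian fields obeying the model. Section 4 concludes, and the proofs are gathered in the Appendix.

## 2. Assumptions and main results

A semi-metric is *admissible* if it is measurable, is defined on a Borel set $\mathcal E_0\subset\mathcal E$ of probability one, and makes $\mathcal E_0$ separable. A regression function is called continuous, or Lipschitz, if it has a version on $\mathcal E_0$ with that property.

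- **H1:** The field is measurable, strictly stationary, centered, square integrable and mean square continuous.
- **H2:** The tail $\sigma$-field $\bigcap_t\mathcal F_{U_t}$ is trivial.
- **H3:** The model holds on $U_{t_n}$ for some sequence $t_n\uparrow\infty$.
- **H4:** The model holds on $V_{t_n}$ for some sequence $t_n\uparrow\infty$.
- **H5:** There are admissible semi-metrics $d_t$, $t>\rho$, on a common set $\mathcal E_0$. The quantity $d_t(x,x')$ is a measurable function of $(x_{V_t},x'_{V_t})$, and is nondecreasing and continuous in $t$. Every $r_{V_t}$ is Lipschitz for $d_t$, with a constant that may depend arbitrarily on $t$ and on the response.

**Remark 2.**

- H2 requires no mixing rate. It follows from the mixing condition of Ternynck (2014) with $\psi(n,m)\le C\min(n,m)$, imposed on finite subsets of $\mathbb R^N$.
- In H5, $d_t$ may be the $L^2$ or the uniform distance on $V_t$, between the paths or between their derivatives, provided the paths are smooth enough. Semi-metrics built on principal components are dominated by the $L^2$ distance, so they are covered too.

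The first theorem describes all the fields satisfying H1–H3.

**Theorem 1.** *Under H1 and H2, the following statements are equivalent.*

1. *H3 holds.*
2. *The model holds on the complement of every compact convex set.*
3. *The field has a Gauss–Poisson decomposition that is legible from the complement of every compact convex set.*

*They are all implied by H4. When they hold, the decomposition is almost surely unique and, for every such complement $V$,*
$$\mathbb E[\eta|\mathcal F_V]=\mathbb E[G|G_V]+\int_{\{f\mathbf 1_V\neq0\}}f\,(\Pi-\nu)(df).\tag{3}$$

The first term of (3) is the kriging predictor of $G$. The second is the centered sum of the completed visible objects. Thus the only nonlinear step in the best predictor is the recognition of objects. The next result shows that this step cannot be made continuous.

**Theorem 2.** *Assume H1, H2, and H3 or H4.*

1. *The field is Gaussian if and only if there is one admissible semi-metric for which $r_{U_t}$ is continuous for all $t>0$ and all responses.*
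2. *If $\mathbb E\exp(c|\eta_0|_{\mathbb H}^2)<\infty$ for some $c>0$, the field is Gaussian. If it is bounded, it is zero.*

We now place the regularity condition on the bounded vicinities. No Markov or screening property is assumed.

**Theorem 3.** *Assume H1 and H2. The field is Gaussian, and hence every regression function is the kriging predictor, under either of the following conditions.*

*(a) The model holds on $V_t$ for every $t>\rho$, and H5 is satisfied.*

*(b) For every response, $\operatorname{Var}(Y|\mathcal F_{V_t})$ is non-random and continuous in $t>\rho$. Moreover, all the functions $r_{V_t}=\mathbb E[Y|\mathcal F_{V_t}]$ are continuous for one admissible semi-metric.*

Part (b) does not require independent errors. If the regression functions are continuous and the mean squared error varies continuously with the radius, then any gain over kriging forces some conditional variance to depend on the data.

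**Remark 3.**

- The continuous index is essential. On $\mathbb Z^N$, independent variables with any common law obey the model.
- Large holes cannot be dispensed with in H3; see Section 3.2.
- Part of the conclusion holds with point responses alone. Suppose that $\eta$ is real, that H1 and H2 hold, and that (1) holds on $V_{t_n}$, $t_n\uparrow\infty$, only for the variables $Y=\eta_s$, $s\in\mathbb R^N$. Then $\eta_0$ is infinitely divisible, so a bounded field is again zero. This is proved in Section 5.2.7.

### Application to spatial prediction

The risk bound of Ternynck (2014) is only logarithmic when the small ball probabilities are of order $\exp(-cb^{-\gamma})$ at radius $b$. Under the conditions of Theorem 3(a), small ball probabilities can be avoided.

Let $\eta$ be real with continuous paths. Fix $t$, a response $Y=\ell_\phi(\eta)$, and a bound $L$ on the Lipschitz constant of $r=r_{V_t}$ for the uniform distance. Suppose that the field is observed on a fixed enlargement of $[0,n]^N$, and put $\hat n=n^N$. Let $\hat\mu$ minimize
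$$Q_n(\mu)=\frac1{\hat n}\int_{[0,n]^N}\Big(\ell_\phi(\tau_{-u}\eta)-\int\eta_{u+v}\,\mu(dv)\Big)^2du$$
over the signed measures on $\overline{V_t}$ of total variation at most $L$. Define $\hat r(x)=\int x\,d\hat\mu$.

**Corollary 1.** *Assume the conditions of Theorem 3(a), with $d_t$ the uniform distance on $V_t$. Suppose that the covariance function $C$ is integrable and that $C(0)-C(h)=O(|h|^a)$ for some $a>0$. Then*
$$\mathbb E\int(\hat r-r)^2\,d\mathbb P_\eta=O(\hat n^{-1/2}).$$

This is an integrated risk, whereas the risk in Ternynck (2014) is pointwise. The Ornstein–Uhlenbeck process satisfies all the conditions. The uniform Lipschitz condition remains a restriction even among Gaussian fields, since kriging weights may involve derivatives.

## 3. Non-Gaussian examples

### 3.1. Overlapping balls

Let $N\ge2$, and let $\eta_s$ be the centered number of unit balls covering $s$, the centers forming a homogeneous Poisson process. This is the random token model of geostatistics (Chilès and Delfiner (1999)).

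A ball that is not contained in a compact convex hole leaves a piece of its sphere outside the hole. These pieces form the discontinuity set of the data, and each one determines its center. The field is therefore legible, and H3 holds. The best predictor completes the visible spheres. By Theorem 2, no admissible semi-metric makes this operation continuous for all radii of the hole.

### 3.2. Fields obeying the model on every open set

Fix a cube $Q=[0,T]^N$ and functions $p_1,\dots,p_m:Q\to\mathbb H$ that are constant on the cells of a finite grid. Fix also $\lambda_1,\dots,\lambda_m>0$, a unit vector $h\in\mathbb H$ and $\delta>0$. For $\theta\in(0,m]$ and $\sigma=\pm1$, put
$$g_{\theta,\sigma}(s)=\Big(p_{\lceil\theta\rceil}(s)+\sigma\delta h\sum_{k=1}^Ne^{\theta s_k}\Big)\mathbf 1_Q(s).\tag{4}$$
The exponential term is a faint label from which the shape and the position of the object can be read.

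Let the points $(u,\theta,\sigma)$ form a Poisson process with intensity $\frac12\lambda_{\lceil\theta\rceil}\,du\,d\theta$ for each sign. We call the centered sum of the objects $\tau_ug_{\theta,\sigma}$ a *labelled field*.

**Theorem 4.** *A labelled field satisfies H1 and H2, has a finite range of dependence, and obeys the model on every open set. Moreover, let $\xi$ satisfy H1 and have an infinitely divisible law on $\mathcal E$. Then the joint law of any finite family of responses of $\xi$ is a weak limit of the corresponding laws for labelled fields.*

By Theorem 1, the model implies infinite divisibility. By Theorem 4, this is the only restriction that it places on the laws of the responses, up to arbitrarily small errors.

The gain over kriging can be almost total. Take $\mathbb H=\mathbb R$, $T=3$ and $m=1$, and let $p_1$ be the indicator of a cube of diameter less than $1$. No object fits in the unit ball, so the regression on $U_1$ predicts $\eta_0$ without error. On the other hand, write $\eta=\eta^{(1)}+\delta\eta^{(2)}$ according to the two terms of (4). The random signs make these two fields uncorrelated, and $\eta^{(1)}_0$ is uncorrelated with all the data. The kriging variance is therefore at least $\operatorname{Var}\eta^{(1)}_0=(1-O(\delta^2))\operatorname{Var}\eta_0$.

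The argument by which the labels are read is deterministic. It still applies if the Poisson locations are replaced by a Matérn hard-core process. This gives a bounded nonzero field with a finite range of dependence that obeys the model, with zero error, outside every hole too small to contain $Q$. Hence H3 cannot be restricted to a bounded range of radii.

## 4. Conclusion

We have characterized the stationary, square integrable, tail trivial fields for which functional prediction in large holes has independent errors. The best predictor combines kriging with the completion of objects. The continuity conditions of Theorems 2 and 3 remove the objects. Within this framework, a smooth nonparametric predictor can improve on kriging only if the law of its error is allowed to depend on the data.

Several questions remain open. We do not know whether point responses suffice for the full decomposition, or whether the Lipschitz condition in Theorem 3(a) can be replaced by continuity. It would also be useful to have a criterion for legibility in terms of $\nu$ and the covariance of $G$, and to estimate (3) when the shapes of the objects are unknown.

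## 5. Appendix

### 5.1. Preliminary results

The first two lemmas are classical.

**Lemma 1.** (Gikhman and Skorokhod (1975), Chapter IV; Parthasarathy (1967), Chapter VI)

*(i) Let $(M_t)$ be an $\mathcal E$-valued process on a compact interval, starting from $0$. Suppose that it is centered, square integrable and mean square continuous, with independent increments. Then it has a càdlàg version. The pairs (time, size) of its jumps form a Poisson process $\Xi$ whose intensity $\Lambda$ satisfies $\int\|f\|^2d\Lambda<\infty$, and*
$$M_t=W_t+\int_{\{u\le t\}}f\,(\Xi-\Lambda)(du,df),$$
*where $W$ is a continuous centered Gaussian process independent of $\Xi$.*

*(ii) Every centered, square integrable, infinitely divisible law on $\mathcal E$ is the law of $G+\int f\,d(\Pi-\nu)$. Here $G$ is centered Gaussian, and $\Pi$ is an independent Poisson process on $\mathcal E\setminus\{0\}$ with intensity $\nu$ such that $\int\|f\|^2d\nu<\infty$. The law determines $\nu$ and the law of $G$.*

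**Lemma 2.**

*(i)* (Lévy; see Kallenberg (2002)) *If $M$ is a real continuous martingale and $M_t^2+v(t)$ is a martingale for a non-random function $v$, then the increments of $M$ are Gaussian.*

*(ii)* (Cramér (1936)) *If a sum of two independent real variables is Gaussian, both are Gaussian, possibly degenerate.*

*(iii)* (Sato (1999), Theorem 26.1) *A real infinitely divisible variable $Y$ with $\mathbb Ee^{cY^2}<\infty$ for some $c>0$ is Gaussian.*

The next three lemmas are proved after the theorems.

**Lemma 3.** *If the decomposition (2) is legible from $V$, then the model holds on $V$ and (3) is valid.*

**Lemma 4.** *Assume H1, H2, and H3 or H4. For each unit vector $e$, there is an increasing family of complete $\sigma$-fields $(\mathcal G^e_t)_{t\in\mathbb R}$ such that*
$$\mathcal F_{\{s\cdot e<t\}}\subset\mathcal G^e_t\subset\mathcal F_{K^c}\quad\text{for every compact }K\subset\{s\cdot e>t\}.\tag{5}$$
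*Moreover, the process $M^e_t=\mathbb E[\eta|\mathcal G_t^e]$, extended by $M^e_{-\infty}=0$ and $M^e_{+\infty}=\eta$, is mean square continuous on $[-\infty,+\infty]$ and has independent increments.*

For a martingale or a reverse martingale, the one-sided limits of the paths are taken along rational times.

**Lemma 5.** *Let $(M_t)$ be a real square integrable martingale or reverse martingale on an open interval. Suppose that $M_t=r_t(\eta)$ almost surely for each $t$, where all the $r_t$ are continuous for one admissible semi-metric. Then there is a non-random countable set $D$ such that, almost surely, $M_{t-}=M_{t+}$ for all $t\notin D$. In particular, if $M$ is mean square continuous, it has a continuous version.*

### 5.2. Proofs

#### 5.2.1. Proof of Theorem 1

By Lemma 3, statement 3 implies statement 2 and formula (3). Statement 2 clearly implies statement 1. We assume H3 or H4 and prove statement 3.

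*One decomposition for each direction.* Apply Lemma 1(i) to the process $M^e$ of Lemma 4. Let $\Pi^e$ be the Poisson process of its jump sizes, and $\nu^e$ the intensity of $\Pi^e$. At $t=+\infty$ we obtain
$$\eta=G^e+\int f\,(\Pi^e-\nu^e)(df),$$
with $G^e$ centered Gaussian and independent of $\Pi^e$.

*The decompositions coincide.* By Lemma 1(ii), neither $\nu^e=\nu$ nor the law of $G^e$ depends on $e$. Since $\tau_u\eta$ has the law of $\eta$, the same lemma shows that both are translation invariant.

Consequently, the joint law of $(\eta,\Pi^e)$ does not depend on $e$. Now $\Pi^e$ was constructed from $\eta$. For each Borel set $A$ bounded away from $0$, we can therefore write $\Pi^e(A)=h_A(\eta)$ almost surely, with $h_A$ measurable. Equality of the joint laws gives $\Pi^{e'}(A)=h_A(\eta)$ almost surely for any other direction $e'$. Hence $\Pi^e=\Pi^{e'}=:\Pi$ almost surely. The same reasoning applies to any other decomposition of $\eta$, which proves uniqueness.

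*The supports are compact.* Put $a_e(f)=\inf\{s\cdot e:s\in\operatorname{supp}f\}$. By (5), almost surely, $M^e_u$ and $\eta$ agree on $\{s\cdot e<q\}$ for all rationals $q\le u$. A jump $f$ occurring at time $t$ therefore vanishes on $\{s\cdot e<t\}$, that is,
$$t\le a_e(f).\tag{6}$$
Every point of $\Pi$ is a jump of $M^e$ at a finite time, so $a_e>-\infty$ holds $\nu$-almost everywhere. Taking for $e$ the $2N$ signed coordinate vectors, we see that $\nu$ is carried by compactly supported functions.

*Legibility.* By (6), every point of $\Pi$ with $a_e(f)<t$ is a jump of $M^e$ strictly before time $t$. The restriction of $\Pi$ to $\{a_e<t\}$ is thus $\mathcal G^e_t$-measurable.

Let $K$ be compact and convex. An object is visible from $K^c$ exactly when its support has a point outside $K$. By strict separation of a point from $K$,
$$\{f:f\mathbf 1_{K^c}\neq0\}=\bigcup_{e}\ \bigcup_{t<\min_{s\in K}s\cdot e}\{f:a_e(f)<t\},$$
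where $e$ runs over a countable dense set of unit vectors and $t$ over the rationals. For each pair $(e,t)$ in this union, (5) gives $\mathcal G^e_t\subset\mathcal F_{K^c}$. The union is countable, so the restriction of $\Pi$ to it is $\mathcal F_{K^c}$-measurable. $\square$

#### 5.2.2. Proof of Theorem 2

*Continuity implies Gaussianity.* Put $\varrho(f)=\max\{|s|:s\in\operatorname{supp}f\}$. For a fixed object, the function
$$u\mapsto\varrho(\tau_uf)^2=|u|^2+\max_{s\in\operatorname{supp}f}(2s\cdot u+|s|^2)$$
is strictly convex, so its level sets have Lebesgue measure zero. The invariance of $\nu$ and Fubini's theorem give $\nu\{\varrho=t\}=0$ for every $t$.

Suppose that $\nu\ne0$, and choose a response $Y=\ell(\eta)$ with $\nu\{\ell\ne0\}>0$. By (3),
$$\mathbb E[Y|\mathcal F_{U_t}]=\mathbb E[\ell(G)|G_{U_t}]+\int_{\{\varrho>t\}}\ell(f)\,(\Pi-\nu)(df).$$
The first term is a Brownian motion run with a non-random monotone clock. It can jump only at countably many fixed radii. The second term jumps by $-\ell(f)$ at $t=\varrho(f)$, for each point $f$ of $\Pi$. Since $\nu\{\varrho=t\}=0$ for all $t$, the sum jumps with positive probability outside any given countable set. This contradicts Lemma 5. Hence $\nu=0$.

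*Gaussianity implies continuity.* The process $R_t=\mathbb E[\eta|\mathcal F_{U_t}]$ is Gaussian, has independent increments, and is bounded in mean square. Subtract from it its jumps at the countably many radii where it is not mean square continuous. By Lemma 1, the remainder has a version that is continuous on $[0,\infty]$. By Doob's inequality, the series of the subtracted jumps converges uniformly in $t$, almost surely along a subsequence.

Each term of this series is a random element of $\mathcal E$ times a fixed step function of $t$. So $R$ has a version whose paths lie in a separable space for the uniform norm. The semi-metric
$$d(x,x')=\sup_t\|R_t(x)-R_t(x')\|$$
is then admissible, and every $r_{U_t}=\ell\circ R_t$ is Lipschitz for it.

*Tails.* By Theorem 1, every response is infinitely divisible. Jensen's inequality gives
$$\mathbb E\exp\big(c\,\ell_\phi(\eta)^2/\|\phi\|_{L^1}^2\big)\le\mathbb E\exp(c|\eta_0|^2_{\mathbb H}).$$
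By Lemma 2(iii), all responses are Gaussian, and so is the field. If the field is bounded, the responses are bounded centered Gaussian variables, hence zero. $\square$

#### 5.2.3. Proof of Theorem 3

Write $M_t^\phi=\mathbb E[\ell_\phi(\eta)|\mathcal F_{V_t}]$. This martingale is left-continuous in mean square, since $\eta_{V_{t'}}\to\eta_{V_t}$ as $t'\uparrow t$. Under (a) or (b), the conditional variance $v(t)$ of the response $Y$ is non-random. Thus
$$(M^\phi_t)^2+v(t)=\mathbb E[Y^2|\mathcal F_{V_t}]\quad\text{is a martingale.}\tag{7}$$

**Condition (a).** By Theorem 1, the field has the form (2). We must show that $\nu=0$. Let $\eta'$ be an independent copy of $\eta$.

*Step 1: a measurability criterion.* Suppose that an integrable function $Z$ satisfies $|Z(\eta)-Z(\eta')|\le k\,d_t(\eta,\eta')$ almost surely. Then $Z$ is $\mathcal F_{V_t}$-measurable. Indeed, by separability, $\mathcal E_0$ can be partitioned into countably many sets of $\mathcal F_{V_t}$ with $d_t$-diameter at most $\epsilon$. Almost surely, $Z$ is within $k\epsilon$ of its conditional mean given this partition. It suffices to let $\epsilon\to0$.

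*Step 2: a uniform Lipschitz constant on some interval.* Let $\Phi=L^2(\{|s|<\rho+2\};\mathbb H)$. Define $A_k$ as the set of pairs $(t,\phi)\in[\rho+1,\rho+2]\times\Phi$ such that
$$|M^\phi_t(\eta)-M^\phi_t(\eta')|\le k\,d_t(\eta,\eta')\quad\text{almost surely}.\tag{8}$$
By H5, the sets $A_k$, $k\in\mathbb N$, cover this complete metric space.

Let $(t_j,\phi_j)\in A_k$ converge to $(t,\phi)$. Passing to a subsequence, we may take $t_j$ monotone. By martingale convergence, $M^{\phi_j}_{t_j}$ converges in mean square to a variable $Z$ with $\mathbb E[Z|\mathcal F_{V_t}]=M_t^\phi$. Since $d_{t_j}\to d_t$, Step 1 applies to $Z$. Therefore $Z=M^\phi_t$, and $(t,\phi)\in A_k$. So $A_k$ is closed.

By Baire's theorem, some $A_k$ contains the product of an open interval $J$ and a ball of $\Phi$. By linearity in $\phi$, each $\phi\in\Phi$ then satisfies (8) for all $t\in J$, with a constant depending only on $\phi$.

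*Step 3: Gaussian increments.* The limiting argument of Step 2, applied with $\phi_j=\phi$ and $t_j\downarrow t$, shows that $M^\phi$ is also right-continuous in mean square on $J$. The regression functions for $t\in J$ are all continuous for $d_{\rho+2}$. By Lemma 5, $M^\phi$ has a continuous version on $J$. Fix $t_1<t_2$ in $J$. By (7) and Lemma 2(i), $M^\phi_{t_2}-M^\phi_{t_1}$ is Gaussian.

*Step 4: there are no objects.* Take $\phi$ vanishing outside the shell $S=\{t_1<|s|<t_2\}$, so that $M^\phi_{t_2}=\ell_\phi(\eta)$. Let $A$ be the set of objects vanishing on $\{|s|<t_1\}$, and put $P_A=\int_Af\,d(\Pi-\nu)$. Then
$$M^\phi_{t_2}-M^\phi_{t_1}=\ell_\phi(P_A)+\big[\ell_\phi(\eta-P_A)-M^\phi_{t_1}\big].$$
The fields $\eta$ and $\eta-P_A$ agree on $V_{t_1}$, so the bracket is a function of $\eta-P_A$. It is therefore independent of $P_A$. By Lemma 2(ii), $\ell_\phi(P_A)$ is Gaussian. Its Lévy measure is thus zero, which means that $\ell_\phi(f)=0$ for $\nu$-almost every $f\in A$.

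Using countably many $\phi$, we find that $\nu$-almost every $f\in A$ vanishes on $S$. Hence
$$\nu\{f:t_1<\operatorname{dist}(0,\operatorname{supp}f)<t_2\}=0.$$
For a fixed object, the function $u\mapsto\operatorname{dist}(0,\operatorname{supp}\tau_uf)$ is continuous, vanishes somewhere, and tends to infinity. It therefore lies in $(t_1,t_2)$ on a set of positive Lebesgue measure. The invariance of $\nu$ and Fubini's theorem give $\nu=0$.

**Condition (b).** Since $\mathbb E(M^\phi_t)^2=\mathbb EY^2-v(t)$ is continuous, $M^\phi$ is mean square continuous. By Lemma 5, (7) and Lemma 2(i), its increments are Gaussian.

Let $Y=\ell_\phi(\eta)$ and $Y_u=\ell_{\tau_u\phi}(\eta)$. For large $|u|$, the variable $Y_u$ is $\mathcal F_{V_t}$-measurable for some $t$. Hence $Y_u-\mathbb E[Y_u|\mathcal F_{V_{\rho+1}}]$ is Gaussian. By stationarity and H2,
$$\mathbb E\big(\mathbb E[Y_u|\mathcal F_{V_{\rho+1}}]\big)^2\le\mathbb E\big(\mathbb E[Y|\mathcal F_{U_{|u|-\rho-1}}]\big)^2\longrightarrow0\quad\text{as }|u|\to\infty.$$
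As $Y_u$ has the law of $Y$, this law is a limit of Gaussian laws. Every response is thus Gaussian. $\square$

#### 5.2.4. Proof of Theorem 4

A labelled field is a stationary Poisson sum, of finite intensity, of uniformly bounded functions supported in translates of $Q$. This gives H1 and a finite range of dependence, hence H2.

*Legibility.* Let $V$ be open. Almost surely, the configuration of points $(u,\theta,\sigma)$ is locally finite and its values of $\theta$ are distinct. Consider two such configurations whose sums agree almost everywhere on $V$. Let $(u,\theta,\sigma)$ be a visible point of the first one.

Choose a ball in $V\cap(u+Q)$ that meets no cell boundary of either configuration. On this ball, each sum is a constant plus a finite sum
$$\delta h\sum_j\sum_{k=1}^N\sigma_je^{-\theta_ju_{jk}}e^{\theta_js_k}.$$
The functions $1$ and $e^{\theta s_k}$, for $\theta>0$ and $1\le k\le N$, are linearly independent on any ball. So the second configuration has a point with the same $\theta$ and the same numbers $\sigma e^{-\theta u_k}$. This point is $(u,\theta,\sigma)$.

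The Borel map sending the visible configuration to $\eta_V$ is therefore injective. An injective Borel map between standard Borel spaces has a Borel inverse (Kechris (1995), Section 15). Hence the field is legible from $V$, and Lemma 3 applies.

*Approximation.* Put $\chi(a)=e^{ia}-1-ia$. By Lemma 1(ii), the characteristic exponent of $\ell_\phi(\xi)$ is
$$\Psi(\phi)=-\tfrac12\mathbb E\,\ell_\phi(G)^2+\int\chi(\ell_\phi(f))\,\nu(df),$$
where $\nu$ and the law of $G$ are translation invariant. We approximate $\Psi$ in successive steps. Each step converges for every $\phi$, and so gives weak convergence of any finite family of responses.

First, replace $G$ by a Poisson part whose intensity is $k$ times the law of $G/\sqrt k$. Its exponent $k\,\mathbb E\chi(\ell_\phi(G)/\sqrt k)$ tends to the Gaussian term as $k\to\infty$. We may thus assume that $G=0$.

Second, cut the functions to $Q$. By the invariance of $\nu$,
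$$\frac1{T^N}\iint\chi\big(\ell_\phi(\tau_u(f\mathbf 1_Q))\big)\,\nu(df)\,du=\frac1{T^N}\int\Psi(\phi\mathbf 1_{u+Q})\,du.\tag{9}$$
The last integrand is bounded. It equals $\Psi(\phi)$ on a set of volume $T^N+O(T^{N-1})$, and vanishes outside a set whose volume has the same form. So (9) tends to $\Psi(\phi)$ as $T\to\infty$.

Third, approximate the map $f\mapsto f\mathbf 1_Q$ in $L^2(\nu;L^2(Q;\mathbb H))$ by a simple map whose nonzero values are step functions $p_1,\dots,p_m$. Let $T^N\lambda_j$ be the $\nu$-measure of the set where it equals $p_j$. We have
$$|\chi(a)-\chi(b)|\le|a-b|(|a|+|b|),\qquad\int\ell_\phi(\tau_ug)^2du\le\|\phi\|_{L^1}^2\|g\|_{L^2}^2.$$
By the Cauchy–Schwarz inequality, (9) is a limit of the exponents $\sum_j\lambda_j\int\chi(\ell_\phi(\tau_up_j))\,du$. By the same bounds, each of these is the limit of the exponent of a labelled field as $\delta\to0$. $\square$

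#### 5.2.5. Proof of Corollary 1

By Theorem 3, the field is Gaussian and $r(\eta)$ belongs to its closed linear span $\mathcal L$. For $Z\in\mathcal L$, put $h_Z(s)=\mathbb E[Z\eta_s]$. By the Cameron–Martin theorem, the shift by $h_Z$ preserves null sets, and $r(\eta+h_Z)-r(\eta)=\mathbb E[Zr(\eta)]$ almost surely. Hence
$$|\mathbb E[Zr(\eta)]|\le L\sup_{V_t}|h_Z|.$$
The Hahn–Banach and Riesz theorems give a measure $\mu_0$ on $\overline{V_t}$, of total variation at most $L$, such that $\mathbb E[Zr(\eta)]=\int h_Z\,d\mu_0$ for all $Z\in\mathcal L$. This means that $r(\eta)=\int\eta\,d\mu_0$ almost surely.

Let $B$ be a closed ball containing $V_t$ and the support of $\phi$. For $v,v'\in B$, put
$$\Delta_n(v,v')=\frac1{\hat n}\int_{[0,n]^N}\eta_{u+v}\eta_{u+v'}\,du-C(v-v').$$
Write $\bar Q(\mu)=\mathbb EQ_n(\mu)$. Since $Q_n(\hat\mu)\le Q_n(\mu_0)$,
$$\int(\hat r-r)^2d\mathbb P_\eta=\bar Q(\hat\mu)-\bar Q(\mu_0)\le2(\|\phi\|_{L^1}+L)^2\sup_{B\times B}|\Delta_n|.$$

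For jointly stationary centered Gaussian fields $F$ and $F'$, the formula for Gaussian fourth moments gives
$$\operatorname{Var}\Big(\frac1{\hat n}\int_{[0,n]^N}F_uF'_u\,du\Big)\le\frac{\|C_{FF}\|_\infty\|C_{F'F'}\|_{L^1}+\|C_{FF'}\|_\infty\|C_{FF'}\|_{L^1}}{\hat n},$$
where $C_{FF'}$ is the cross-covariance function. Apply this with $F'_u=\eta_{u+v'}$, and with $F_u=\eta_{u+v}$ or $F_u=\eta_{u+v}-\eta_{u+w}$. We obtain
$$\mathbb E\Delta_n(v,v')^2\le\frac c{\hat n},\qquad\mathbb E\big(\Delta_n(v,v')-\Delta_n(w,v')\big)^2\le\frac{c|v-w|^{a/2}}{\hat n},$$
and symmetrically in the second argument. These variables belong to the second Gaussian chaos, on which all $L^p$ norms are equivalent (Janson (1997)). Kolmogorov's continuity criterion then gives $\mathbb E\sup|\Delta_n|=O(\hat n^{-1/2})$. $\square$

#### 5.2.6. Proof of Lemma 3

Split $\Pi$ into its visible and invisible parts $\Pi'$ and $\Pi''$, with compensated sums $P'$ and $P''$. The elements $G$, $\Pi'$ and $\Pi''$ are independent, and $\eta_V=G_V+P'_V$. Legibility therefore gives $\mathcal F_V=\sigma(G_V,\Pi')$, up to null sets.

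The difference between $\eta$ and the right-hand side of (3) is $(G-\mathbb E[G|G_V])+P''$. It is centered. It is also independent of $(G_V,\Pi')$, because a Gaussian residual is independent of the conditioning variables. $\square$

#### 5.2.7. Proof of Lemma 4

We omit the superscript $e$. By stationarity, the model holds on every translate of a set on which it holds.

*Construction under H3.* Let $K_n$ be the closed ball with center $(t+t_n)e$ and radius $t_n$. These balls increase, and their interiors exhaust $\{s\cdot e>t\}$. Put $\mathcal G_t=\bigcap_n\mathcal F_{K_n^c}$. Then (5) holds. For $t<t'$, the balls defining $\mathcal G_{t'}$ are compact subsets of $\{s\cdot e>t\}$, so $\mathcal G_t\subset\mathcal G_{t'}$.

Each residual $\eta-\mathbb E[\eta|\mathcal F_{K_n^c}]$ is independent of $\mathcal G_t$. By reverse martingale convergence,
$$\eta-M_t\ \text{ is independent of }\ \mathcal G_t.\tag{10}$$

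*Construction under H4.* Put $\mathcal G_t=\mathcal F_{\{s\cdot e<t\}}$, so that (5) is immediate. The sets $W_n=V_{t_n}+(t-t_n)e$ lie in $\{s\cdot e<t\}$. They contain any given compact subset $K$ of this half-space when $n$ is large. For such $n$,
$$\mathbb E\|M_t-\mathbb E[\eta|\mathcal F_{W_n}]\|^2\le\mathbb E\|M_t-\mathbb E[\eta|\mathcal F_K]\|^2.$$
The right-hand side tends to zero as $K$ exhausts the half-space. So the residuals on $W_n$ converge to $\eta-M_t$. This limit is independent of every such $\mathcal F_K$, which proves (10).

*Continuity.* By (5), the $\sigma$-fields $\mathcal G_t$ generate the $\sigma$-field of $\eta$, and their intersection is contained in the tail $\sigma$-field. Hence $M_t\to\eta$ as $t\to+\infty$ and $M_t\to0$ as $t\to-\infty$, in mean square.

The monotone function $\mathbb E\|M_t\|^2$ has a point of continuity, and $M$ is mean square continuous at that point. By stationarity, the processes $(M_{t+u})_t$ and $(\tau_{ue}M_t)_t$ have the same law. As $\tau_{ue}$ is bounded, $M$ is mean square continuous everywhere.

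*Independent increments.* Fix $\ell=\ell_\phi$ and put $c(t)=\mathbb Ee^{i\ell(\eta-M_t)}$. This function is continuous and tends to $1$ at $+\infty$. For $t<t'$, condition first on $\mathcal G_{t'}$ and then on $\mathcal G_t$. By (10),
$$c(t)=c(t')\,\mathbb E\big[e^{i\ell(M_{t'}-M_t)}\big|\mathcal G_t\big].\tag{11}$$
If $c$ had a zero, it would have a largest one, say $t^*$. Then (11) would give $\mathbb Ee^{i\ell(M_{t'}-M_{t^*})}=0$ for all $t'>t^*$. This contradicts mean square continuity at $t^*$.

So $c$ never vanishes, and the conditional expectation in (11) is non-random. Since $\ell$ is arbitrary, $M_{t'}-M_t$ is independent of $\mathcal G_t$. $\square$

For the last point of Remark 3, use the construction under H4 and put $m_t=\mathbb E[\eta_0|\mathcal G_t]$. The same limit shows that $\eta_0-m_t$ is independent of $\mathcal G_t$. The function $\mathbb Em_t^2=\mathbb E(\mathbb E[\eta_{-te}|\mathcal G_0])^2$ is continuous by H1. The argument based on (11), applied to the multiples of $\eta_0$, shows that $m$ has independent increments. Thus $\eta_0=m_{+\infty}-m_{-\infty}$ is infinitely divisible. If it is bounded, it is zero by Lemma 2(iii).

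#### 5.2.8. Proof of Lemma 5

Take a countable base of open balls of $\mathcal E_0$ and discard those of probability zero. Almost surely, $\eta$ lies in none of the discarded balls. For each remaining ball $O$ and each integer $k\ge1$, define
$$T_{O,k}=\Big\{t:\sup_{x,x'\in O}|r_t(x)-r_t(x')|\le1/k\Big\},\qquad c_O(t)=\mathbb E[M_t\mid\eta\in O].$$
The function $c_O$ is continuous wherever $M$ is mean square continuous.

Let $D$ consist of the times at which $M$ is not mean square continuous, together with the points of each $T_{O,k}$ that are isolated in it from the left or from the right. This set is countable. Let $S$ be a countable set of times containing the rationals and a dense subset of each $T_{O,k}$. Almost surely, $M_t=r_t(\eta)$ for all $t\in S$, and $M$ has one-sided limits along $S$ at every time.

Fix such a path, a time $t\notin D$ and an integer $k$. Since $r_t$ is continuous at $\eta$, there is a ball $O$ of the base with $\eta\in O$ and $t\in T_{O,k}$. As $t\notin D$, it can be approached from both sides by times $t'\in S\cap T_{O,k}$. At these times, $|M_{t'}-c_O(t')|\le1/k$. The continuity of $c_O$ at $t$ gives $|M_{t+}-M_{t-}|\le2/k$. Since $k$ is arbitrary, the first assertion follows.

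If $M$ is mean square continuous, its jump at each point of $D$ is almost surely zero. Then $t\mapsto M_{t+}$ is a continuous version. $\square$
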